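\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{microtype,booktabs,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{PPI-SVRG Revisited: A Convergence Proof Without Variance Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Ao, Chen, Liu, Simchi-Levi and Sun for PPI-SVRG, a variance-reduced method whose control variate is built from predictions. The existing proof bounds the second moment of the update by optimality gaps. We avoid that bound, and the lemma behind it, by measuring distance to a point between the optimum and the snapshot. The argument uses the definitions of convexity and smoothness and one orthogonal decomposition. It gives a smaller contraction factor and less than half the original error floor. We state explicitly three conditions on which the original analysis relies, and show that the bound fails if any one of them is dropped.
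\end{abstract}

\medskip
\noindent\textbf{Keywords:} Prediction-Powered Inference, SVRG, Control Variates, Linear Convergence, Orthogonal Projection

\section{Introduction}
\label{sec:introduction}

When labels are scarce, the predictions of an existing model can make each label go further. Prediction-powered inference (PPI) \citep{angelopoulos2023} uses this idea for estimation. PPI-SVRG \citep{ao2026} uses it for optimization, by placing a prediction-based gradient in the control variate of SVRG \citep{johnson2013}.

The main theorem of \citet[Theorem~5.2]{ao2026} says that PPI-SVRG contracts at the classical SVRG rate until it reaches an error floor. The floor is proportional to the gradient variance at the optimum that the input and the prediction leave unexplained.

Most of the existing proof goes into a bound on the second moment of the update. A preliminary lemma bounds gradient differences by optimality gaps. Young's inequality and an orthogonality argument split the update into three pieces. The lemma is applied to one piece directly, and to another through the law of total variance. The result enters a recursion for the distance to the optimum, which is then solved for the gap. Is the second-moment bound needed at all?

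It is not, if distance is measured to a different point. For step size $\eta$ and smoothness constant $\lambda$, we use the point that lies a fraction $\lambda\eta$ of the way from the optimum to the snapshot. With this choice, the part of the update that the predictions can explain cancels exactly, so its size never has to be estimated. We make three contributions:

\begin{enumerate}[leftmargin=*, itemsep=2pt, topsep=2pt]
\item \textbf{A direct proof.} We prove the bound of Ao et al.\ (Theorem~\ref{thm:main}) by one chain of inequalities and a telescoping sum. The whole argument is in Appendix~\ref{app:main} and uses no auxiliary lemma.
\item \textbf{Sharper constants.} The same computation improves the rate and the floor, and doubles the range of step sizes for which the bound contracts (Table~\ref{tab:comparison}).
\item \textbf{Explicit hypotheses.} The original statement leaves three conditions implicit, and it is false without them (Remark~\ref{rem:hypotheses}). One is that the snapshot gradient centers the control variate exactly. For an arbitrary snapshot gradient we obtain the original recursion with one extra term (Proposition~\ref{prop:inexact}).
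\end{enumerate}

\begin{table}[t]
\centering
\caption{The two proofs side by side. Here $p=\lambda\eta$, $\gamma$ is the strong convexity constant, and $m$ is the epoch length.}
\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet{ao2026} & This paper \\
\midrule
Lemma bounding gradients by gaps & Used twice & None \\
Second-moment bound on the update & Three pieces & None \\
Orthogonal decompositions & Two & One \\
Contraction factor & $\frac{2p}{1-2p}+\frac{1}{(1-2p)\gamma\eta m}$ & $p+\frac{(1-p)^2}{\gamma\eta m}$ \\
Noise coefficient & $\frac{\eta}{1-2p}$ & $\frac{1-p}{2}\cdot\frac{\eta}{1-2p}$ \\
Contracts for large $m$ when & $p<1/4$ & $p<1/2$ \\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

\textbf{Prediction-Powered Optimization.}
PPI is due to \citet{angelopoulos2023}. The algorithm studied here, its conditional-mean control variate and the form of the error floor are due to \citet{ao2026}. We know of no proof of their bound other than their own.

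\textbf{Convergence Proofs for SVRG.}
That proof extends the one of \citet{johnson2013}. A compact recent account of the latter \citep{lodhi2026} has the same three stages: a gradient-difference lemma, a second-moment lemma and a distance recursion. We dispense with the first two stages and keep the telescoping sum of the third. \citet{babanezhad2015} analyze SVRG with an inexact snapshot gradient, and Proposition~\ref{prop:inexact} is a counterpart of their result. \citet{cutkosky2018} treat the inner loop as an online learner, a view in which the comparison point is free to choose.

\textbf{Comparison Points and Test Points.}
\citet{cortild2025} bound the error of stochastic gradient descent (SGD), and \citet{gao2026} bound online regret, through the gradients at the comparison point alone. Both use cocoercivity. The textbook proof of cocoercivity \citep[Theorem~2.1.5]{nesterov2018} evaluates the function at a point displaced by a gradient, and we borrow this device. Comparison points that mix the optimum with iterates appear in the last-iterate analysis of \citet{zamani2023}. Katyusha \citep{allenzhu2017} offsets variance by pulling the iterates toward the snapshot; here only the comparison point moves, and the algorithm is unchanged. No result of these papers is invoked below.

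\section{Problem Formulation}
\label{sec:formulation}

A sample consists of an input $X$, a label $Y$ and a prediction $F$. Let $P$ be the law from which the algorithm draws samples. For a differentiable loss $\ell_\theta=\ell_\theta(X,Y)$ with $\theta\in\R^k$, the objective is
\[
L(\theta)=\E_P[\ell_\theta].
\]
In \citet{ao2026}, $P$ is uniform on $n$ labeled samples, so $L$ is their empirical loss $L^n$. Any other law is allowed, provided $\ell_\theta$ is integrable and $\nabla\ell_\theta$ is square-integrable for each $\theta$. This includes fresh draws from a population. We write $\E_P$ for an average over one sample and $\E$ for an average over the whole run.

Let $\theta_\star$ minimize $L$. The optimality gap and the prediction uncertainty are
\begin{align*}
\Delta(\theta)&=L(\theta)-L(\theta_\star),\\
\sigma^2&=\E_P\big[\var(\nabla\ell_{\theta_\star}\mid X,F)\big]
=\E_P\big\|\nabla\ell_{\theta_\star}-\E_P[\nabla\ell_{\theta_\star}\mid X,F]\big\|^2 .
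\end{align*}

\section{Algorithm}
\label{sec:algorithm}

Algorithm~\ref{alg:main} recalls PPI-SVRG. It uses a label-free auxiliary function $g_\theta(X,F)$ and, in each epoch, a snapshot gradient $\tilde\mu_s$, also called the anchor. Ao et al.\ define the anchor as the mean of $\nabla g_{\tilde\theta_s}$. Their pseudocode estimates this mean by pooling the $n$ labeled inputs with $N$ unlabeled ones.

\begin{algorithm}[ht]
\caption{PPI-SVRG \citep{ao2026}}
\label{alg:main}
\begin{algorithmic}
\REQUIRE Starting point $\tilde\theta_0$, step size $\eta$, epoch length $m\ge1$
\FOR{$s=0,1,2,\dots$}
  \STATE Form the anchor $\tilde\mu_s$ and set $\theta_0=\tilde\theta_s$
  \FOR{$t=0$ to $m-1$}
    \STATE Draw $(X,Y,F)\sim P$, independently of the past
    \STATE $\theta_{t+1}=\theta_t-\eta\big(\nabla\ell_{\theta_t}(X,Y)-\nabla g_{\tilde\theta_s}(X,F)+\tilde\mu_s\big)$
  \ENDFOR
  \STATE Set $\tilde\theta_{s+1}=\theta_\tau$, with $\tau$ independent and uniform on $\{0,\dots,m-1\}$
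\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Intuition: Why move the comparison point?}
Within an epoch, the algorithm is plain SGD on a loss $f$ that differs from $\ell$ by a linear term of mean zero. Call a random vector \emph{predictable} if it is a mean-zero function of $(X,F)$. When $\nabla g$ is the conditional mean of $\nabla\ell$, the control variate removes the predictable part of the gradient at the snapshot. A predictable perturbation of the snapshot then has no first-order effect on the mean of $f$. At the optimum, a perturbation orthogonal to all predictable vectors has a first-order effect of at most $\sigma$ times its size. Comparing with a mixture of the two points lets us assign each part of the update to the point where it is cheap.

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Convergence under Strong Convexity}

\begin{assumption}[Smoothness and Convexity]
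\label{ass:loss}
The objective $L$ is $\gamma$-strongly convex, and each sample loss is convex and $\lambda$-smooth:
\begin{equation}
\label{eq:smooth}
0\le\ell_{\theta+u}-\ell_\theta-\ip{\nabla\ell_\theta}{u}\le\tfrac{\lambda}{2}\norm{u}^2
\qquad\text{for all }\theta,u\in\R^k .
\end{equation}
\end{assumption}

Averaging \eqref{eq:smooth} shows that $\nabla L(\theta)=\E_P[\nabla\ell_\theta]$. In particular, $\E_P[\nabla\ell_{\theta_\star}]=0$.

\begin{assumption}[Control Variate]
\label{ass:cv}
(a) $\nabla g_\theta(X,F)=\E_P[\nabla\ell_\theta\mid X,F]$ for all $\theta$.
(b) $\tilde\mu_s=\E_P[\nabla g_{\tilde\theta_s}]$ for all $s$.
\end{assumption}

The constants of Ao et al.\ and ours are, respectively,
\begin{align*}
\alpha&=\frac{1}{\gamma\eta(1-2\lambda\eta)m}+\frac{2\lambda\eta}{1-2\lambda\eta},
&\beta&=\frac{\eta}{1-2\lambda\eta},\\
\alpha_0&=\frac{(1-\lambda\eta)^2}{\gamma\eta m}+\lambda\eta,
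&\beta_0&=\frac{1-\lambda\eta}{2}\,\beta .
\end{align*}
The original constants are positive for $0<\eta<1/(2\lambda)$, and on this range $\alpha_0<\alpha$ and $\beta_0<\beta/2$.

\begin{theorem}[Convergence of PPI-SVRG]
\label{thm:main}
Let Assumptions~\ref{ass:loss} and~\ref{ass:cv} hold, and let $0<\eta<1/(2\lambda)$. Then every epoch satisfies
\begin{equation}
\label{eq:recursion}
\E\Delta(\tilde\theta_{s+1})\le\alpha_0\,\E\Delta(\tilde\theta_s)+\beta_0\sigma^2 .
\end{equation}
In particular, if $\alpha<1$, then for all $s\ge1$,
\begin{equation}
\label{eq:original}
\E\Delta(\tilde\theta_s)\le\alpha^s\,\E\Delta(\tilde\theta_0)
+\beta\,\frac{1-\alpha^s}{1-\alpha}\,\E_P\big[\var(\nabla\ell_{\theta_\star}\mid X,F)\big].
\end{equation}
\end{theorem}

With $L=L^n$, inequality \eqref{eq:original} is the bound of \citet[Theorem~5.2]{ao2026}.

\begin{remark}[Perfect Predictions]
If $F=Y$, then $\sigma=0$ and Algorithm~\ref{alg:main} is SVRG, so the theorem contains the rate of \citet{johnson2013}. For the usual parameters $\eta=0.1/\lambda$ and $m=50\lambda/\gamma$, the factor $\alpha=0.5$ improves to $\alpha_0=0.262$.
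\end{remark}

\begin{remark}[Which Hypotheses Are Needed?]
\label{rem:hypotheses}
Assumption~5.1 of \citet{ao2026} lists only smoothness and strong convexity. The other three conditions above enter through the proof in their Appendix~A.
\begin{enumerate}[label=(\roman*), leftmargin=*, itemsep=1pt, topsep=2pt]
\item Convexity of each sample loss is the standing hypothesis of Johnson and Zhang. It justifies the opening claim that each loss lies above its tangent plane at $\theta_\star$.
\item Assumption~\ref{ass:cv}(a) is their equation~(4). It is applied under the sampling law when the variance is split by projection.
\item Assumption~\ref{ass:cv}(b) is their equation~(8). It is applied under the sampling law when the mean update is replaced by $\nabla L^n$.
\end{enumerate}
Appendix~\ref{app:examples} shows that \eqref{eq:original} can fail when any one of the three is dropped. In particular, the bound is false in general for the pooled anchor, which need not satisfy Assumption~\ref{ass:cv}(b).
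\end{remark}

\textit{Proof sketch.}
Let $c=(1-\lambda\eta)\theta_\star+\lambda\eta\,\tilde\theta_s$, and let $v$ be the update direction. Convexity bounds $f(\theta_t)$ by $f(c+\eta v)-\frac\eta2\norm{v}^2$ plus a telescoping term. Attach the predictable part of $\eta v$ to the snapshot and the rest to the optimum, and apply smoothness at both points. The predictable part cancels, and the rest contributes at most $\beta_0\sigma^2$. Appendix~\ref{app:main} gives the full proof.

\subsection{Convergence under an Inexact Anchor}

The same argument covers the pooled anchor, or any other anchor fixed at the start of the epoch. Write its error as $\varepsilon_s=\tilde\mu_s-\E_P[\nabla g_{\tilde\theta_s}]$.

\begin{proposition}[Inexact Anchor]
\label{prop:inexact}
Let Assumptions~\ref{ass:loss} and~\ref{ass:cv}(a) hold, and let $0<\eta\le1/(4\lambda)$. Then
\[
\E\Delta(\tilde\theta_{s+1})\le\alpha\,\E\Delta(\tilde\theta_s)+\beta\sigma^2
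+\Big(\beta+\frac{1}{\gamma\lambda\eta}\Big)\E\norm{\varepsilon_s}^2 .
\]
\end{proposition}

The step-size condition holds whenever $0<\alpha<1$. The proof is in Appendix~\ref{app:inexact}.

\section{Conclusion}
\label{sec:conclusion}

The convergence of PPI-SVRG can be proved without bounding the variance of its updates. Moving the comparison point toward the snapshot replaces that bound by a cancellation, and the fraction moved is the term $\lambda\eta$ in the rate.

The analysis has two limitations. First, it inherits the requirement that $\nabla g$ be a conditional mean under the sampling law. On a fixed labeled set with distinct inputs, this forces $\nabla g=\nabla\ell$ on that set. Second, it uses convexity of the sample losses along the whole trajectory, whereas the classical proof invokes it only at $\theta_\star$.

We have not treated the separate result of Ao et al.\ on PPI-SVRG++. There the distance terms must telescope across epochs, while our comparison point changes with each snapshot. Adapting the argument to that setting is a natural next step.

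\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main} (PPI-SVRG)}
\label{app:main}

\begin{proof}
\textbf{1. Notation.}
Condition on the start of epoch $s$, and put
\[
\tilde\theta=\tilde\theta_s,\qquad p=\lambda\eta\in(0,\tfrac12),\qquad c=(1-p)\theta_\star+p\tilde\theta .
\]
The map $\Pi U=\E_P[U\mid X,F]-\E_P[U]$ is the orthogonal projection of $L^2(P;\R^k)$ onto the mean-zero functions of $(X,F)$. By Assumption~\ref{ass:cv}, $\nabla g_{\tilde\theta}-\tilde\mu_s=\Pi\nabla\ell_{\tilde\theta}$. An inner step is therefore $\theta_{t+1}=\theta_t-\eta v$, where $v=\nabla f(\theta_t)$ and
\[
f(\theta)=\ell_\theta-\ip{\Pi\nabla\ell_{\tilde\theta}}{\theta}.
\]
This random function is convex and $\lambda$-smooth, and $\E_Pf=L$. Since $\Pi^2=\Pi$ and $\E_P[\nabla\ell_{\theta_\star}]=0$,
\begin{equation}
\label{eq:facts}
\Pi\nabla f(\tilde\theta)=0,\qquad
\E_P\norm{(I-\Pi)\nabla f(\theta_\star)}^2=\E_P\norm{(I-\Pi)\nabla\ell_{\theta_\star}}^2=\sigma^2 .
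\end{equation}

\textbf{2. One Iteration.}
Condition also on $\theta_t$. Convexity and $\theta_t-\eta v=\theta_{t+1}$ give
\begin{align}
f(\theta_t)&\le f(c+\eta v)+\ip{v}{\theta_{t+1}-c}\notag\\
&=f(c+\eta v)-\frac\eta2\norm{v}^2+\frac{\norm{\theta_t-c}^2-\norm{\theta_{t+1}-c}^2}{2\eta}.
\label{eq:convexity}
\end{align}
Split the step as $\eta v=(1-p)a+pb$ with $\Pi a=0$ and $\Pi b=b$. Let $A$ and $B$ be the $L^2(P)$ norms of $a$ and $b$. Then $c+\eta v=(1-p)(\theta_\star+a)+p(\tilde\theta+b)$, so convexity and smoothness give
\begin{align}
\E_Pf(c+\eta v)&\le(1-p)\,\E_Pf(\theta_\star+a)+p\,\E_Pf(\tilde\theta+b)\notag\\
&\le(1-p)\Big[L(\theta_\star)+\sigma A+\frac\lambda2A^2\Big]+p\Big[L(\tilde\theta)+\frac\lambda2B^2\Big].
\label{eq:split}
\end{align}
For the linear terms we used \eqref{eq:facts}: it gives $\E_P\ip{\nabla f(\tilde\theta)}{b}=0$ and, by Cauchy--Schwarz, $\E_P\ip{\nabla f(\theta_\star)}{a}\le\sigma A$. Since $a$ and $b$ are orthogonal and $p=\lambda\eta$,
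\[
\frac\eta2\,\E_P\norm{v}^2=\frac{(1-p)^2}{2\eta}A^2+\frac{p\lambda}{2}B^2 .
\]
Subtract this from \eqref{eq:split}. The terms in $B$ cancel. The terms in $A$ add up to $(1-p)\big(\sigma A-A^2/(2\beta)\big)$, which is at most $(1-p)\beta\sigma^2/2=\beta_0\sigma^2$. Averaging \eqref{eq:convexity} thus yields
\begin{equation}
\label{eq:onestep}
\Delta(\theta_t)\le p\,\Delta(\tilde\theta)+\beta_0\sigma^2
+\frac{\norm{\theta_t-c}^2-\E_P\norm{\theta_{t+1}-c}^2}{2\eta}.
\end{equation}

\textbf{3. Summation.}
Take expectations over the epoch and average \eqref{eq:onestep} over $t=0,\dots,m-1$. The left side becomes the expected gap of $\tilde\theta_{s+1}$, and the distances telescope. By strong convexity,
\[
\frac{\norm{\theta_0-c}^2}{2\eta m}=\frac{(1-p)^2\norm{\tilde\theta-\theta_\star}^2}{2\eta m}
\le\frac{(1-p)^2}{\gamma\eta m}\,\Delta(\tilde\theta).
\]
Removing the conditioning proves \eqref{eq:recursion}. Since $\alpha_0\le\alpha$ and $\beta_0\le\beta$, iterating it gives \eqref{eq:original}.
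\end{proof}

\section{Proof of Proposition~\ref{prop:inexact} (Inexact Anchor)}
\label{app:inexact}

\begin{proof}
Keep the notation of Appendix~\ref{app:main}, and add $\ip{\varepsilon_s}{\theta}$ to $f(\theta)$, so that the update direction is again $\nabla f(\theta_t)$. Now $\E_Pf=L+\ip{\varepsilon_s}{\cdot}$. Because $\Pi\varepsilon_s=0$ and $(I-\Pi)\nabla\ell_{\theta_\star}$ has mean zero, we have
\[
\Pi\nabla f(\tilde\theta)=0,\qquad \E_P\norm{(I-\Pi)\nabla f(\theta_\star)}^2=\sigma^2+\norm{\varepsilon_s}^2 .
\]
Step~2 therefore gives \eqref{eq:onestep} with $\beta_0\norm{\varepsilon_s}^2+\ip{\varepsilon_s}{c-\theta_t}$ added on the right. Here $c-\theta_t=p(\tilde\theta-\theta_\star)-(\theta_t-\theta_\star)$, and for every $\theta$,
\[
|\ip{\varepsilon_s}{\theta-\theta_\star}|
\le p\gamma\norm{\theta-\theta_\star}^2+\frac{\norm{\varepsilon_s}^2}{4p\gamma}
\le2p\,\Delta(\theta)+\frac{\norm{\varepsilon_s}^2}{4p\gamma}.
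\]
Apply this at $\tilde\theta$ and at $\theta_t$, and sum as in Step~3:
\[
(1-2p)\,\E\Delta(\tilde\theta_{s+1})\le(\alpha_0+2p^2)\,\E\Delta(\tilde\theta_s)+\beta_0\sigma^2
+\Big(\beta_0+\frac{1+p}{4p\gamma}\Big)\E\norm{\varepsilon_s}^2 .
\]
For $p\le1/4$ we have $\alpha_0+2p^2\le(1-2p)\alpha$, $\beta_0\le(1-2p)\beta$ and $(1+p)/4\le1-2p$. Dividing by $1-2p$ finishes the proof.
\end{proof}

\section{Additional Details for Remark~\ref{rem:hypotheses}}
\label{app:examples}

Each example below violates exactly one of the three conditions in Remark~\ref{rem:hypotheses}. All have $k=1$, $X=F\in\{-1,1\}$, $Y\in\{-1,1\}$ and
\[
\ell_\theta=\tfrac12h(Y)\theta^2,\qquad g_\theta=\tfrac12q(X)\theta^2,\qquad
h(1)=\lambda=1,\qquad\eta=\tfrac15,\qquad\tilde\theta_0=1 .
\]
The law $P$ is uniform on the labeled set. The anchor is the pooled one, $\tilde\mu_s=\bar q\,\tilde\theta_s$, where $\bar q$ is the average of $q$ over all inputs. In each case $L$ is strongly convex, $\theta_\star=0$ and $\sigma=0$. Since $\alpha\to2/3$ as $m\to\infty$, the bound \eqref{eq:original} would force $\E\Delta(\tilde\theta_s)\to0$ for large $m$.

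The first epoch runs
\[
\theta_{t+1}=(1-\eta h(Y))\theta_t+\eta(q(X)-\bar q),\qquad\theta_0=1 .
\]
Later epochs are rescaled independent copies of it. Hence $\E\Delta(\tilde\theta_s)=\rho_m^s\Delta(\tilde\theta_0)$, where $\rho_m=\frac1m\sum_{t<m}\E\theta_t^2$. If $\liminf_t\E\theta_t^2>1$, then $\rho_m>1$ for large $m$ and the expected gap diverges. We check this in each case. The signs $\pm$ are independent and uniform.

\paragraph{(i) A nonconvex sample loss.}
Take labeled pairs $(X,Y)=(1,1),(-1,-1)$ and unlabeled inputs $1,-1$. Let $h(-1)=-0.98$ and $q=h$, so that $\gamma=\bar q=0.01$. Then $\theta_{t+1}=0.998\,\theta_t\pm0.198\,(\theta_t-1)$. Thus $\var\theta_2>0$ and
\[
\var\theta_{t+1}\ge(0.998^2+0.198^2)\var\theta_t\ge1.03\var\theta_t ,
\]
so $\E\theta_t^2\to\infty$.

\paragraph{(ii) A conditional mean under another law.}
Take labeled pairs $(1,-1),(-1,-1)$ and unlabeled inputs $1,-1$. Let $h(-1)=\gamma=0.01$, $q(1)=0.9$ and $q(-1)=0.1$. Both values of $q$ lie between $h(-1)$ and $h(1)$. So $\nabla g$ is the conditional mean of $\nabla\ell$ under a suitable population law, though not under $P$. Then $\theta_{t+1}=0.998\,\theta_t\pm0.08$, and $\E\theta_t^2\to0.08^2/(1-0.998^2)>1.6$.

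\paragraph{(iii) An anchor that does not center the control variate.}
Take one labeled pair $(-1,-1)$ and one unlabeled input $1$. Let $h(-1)=\gamma=1/7$ and $q=h$, so that $\bar q=4/7$. Then $\theta_{t+1}=(34\,\theta_t-3)/35$, and $\theta_t^2\to9$, although the predictions are perfect. Averaging over the data does not restore the bound. If the samples are i.i.d.\ with $X=Y$ uniform, this data set has probability $1/4$, and the gap is nonnegative on the other three.

\end{document}
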